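# A round-or-cut algorithm for VNF placement under real end-to-end availability and relaxed capacities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Virtual Network Functions (VNFs) hosted on the same node fail together. The usual product formula therefore gives only a lower bound on the real availability of a service chain, which is #P-hard to compute. We show that real availability requirements can nevertheless be met in deterministic polynomial time, with constant-factor increases in capacity and in resource-usage cost. There may be any number of chains, of any length, on independently failing nodes with different capacities and availabilities. If every VNF fits on every node, the factors are 18 for capacity and 9 for cost. For arbitrary VNF sizes they are larger absolute constants, provided that every node has availability at least 1/2. A capacity factor below 2 is NP-hard to achieve, and any method that enforces the product formula can lose a factor logarithmic in the chain length. The algorithms rest on new valid inequalities derived from a multi-scale Hölder inequality.

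## KEYWORDS

Network reliability, replica placement, valid inequalities, approximation algorithms

## 1 INTRODUCTION

A Service Function Chain (SFC) works only if each of its VNFs has a replica on an operational node. An operator must replicate the VNFs of many SFCs, on nodes of limited capacity, until every SFC reaches the availability promised to its customer.

In [5], Colares, Benhamiche, Carlinet and Perrot model this task as an integer program and solve it by branch-and-cut. They seek the real end-to-end availability of an SFC, and evaluate it as the product of the availabilities of its VNFs. This is exact when different VNFs use disjoint sets of nodes. When nodes are shared, the product is pessimistic. For example, $p$ VNFs on one node of availability $a$ work with probability $a$, whereas the product gives $a^p$. The product thus misses the benefit of making the VNFs of a chain fail together.

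Several papers optimize availability by mathematical programming or heuristics. In [3], each request needs a single VNF. In [9], end-to-end reliability is traded against computational load. In [15], reliable placement and routing of virtual machines are studied.

The effect of shared nodes is best understood in storage systems. In [16, 17], it is shown for identical machines that an operation needing all of its objects is served near-optimally by splitting the machines into disjoint groups of mirrors. Copysets [4] follow the same principle. In [10], hierarchical failure domains are treated with a lexicographic, non-probabilistic objective. To our knowledge, no constant-factor guarantee was known for real availability on heterogeneous nodes, even for one SFC.

In this paper, we give such a guarantee for any number of SFCs competing for capacity. It holds if every VNF fits on every node (Theorem 1), or if every node has availability at least 1/2 (Theorem 2). Availability requirements are met without any relaxation. Capacities are exceeded by a constant factor, and cost is charged per unit of resource used, in place of the installation cost of [5]. We prove that neither exact capacities nor general installation costs can be handled in polynomial time unless P = NP.

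Our probabilistic bound builds on Finner's inequality [6] and on mixed norms [1]. The use of residual requirements, separated only when rounding fails, comes from the knapsack cover method of [2]. The rounding step follows the idea of [14].

Section 2 defines the problem and states the theorems, and Section 3 gives the lower bounds. Sections 4 and 5 present a formulation and its valid inequalities. Sections 6 and 7 prove the two theorems.

## 2 PROBLEM DEFINITION

Let $V$ be a set of $n$ nodes. Node $v$ has capacity $C_v>0$ and is up with probability $0<a_v<1$, independently of the others. For $T\subseteq V$, let $q(T)=\prod_{v\in T}(1-a_v)$.

Each SFC $k\in K$ has a requirement $0<A^k<1$ and a set $I^k$ of *sections*, one for each of its VNFs. A replica of section $i$ consumes $r_{ik}>0$ resource units, called the *size* of the section. An assignment $\mathcal S^k$ gives each section a set $S_i^k\subseteq V$ of hosts. As in [5], routing is not modeled. The *real availability* of an assignment is

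$$\mathcal A(\mathcal S)=\Pr[\text{every } S_i \text{ contains a node that is up}].$$

Harris's inequality [8] states that increasing events of independent variables are positively correlated. Hence

$$\mathcal A(\mathcal S)\ \ge\ \prod_i\bigl(1-q(S_i)\bigr), \tag{1}$$

where the right-hand side is the *product formula* of [5].

The load of SFC $k$ on node $v$ is $\ell_{vk}=\sum_{i:\,v\in S_i^k}r_{ik}$. A global assignment is *feasible* if $\mathcal A(\mathcal S^k)\ge A^k$ for all $k$ and $\sum_k\ell_{vk}\le C_v$ for all $v$. Its cost is $\sum_{v,k}c_{vk}\ell_{vk}$, for given prices $c_{vk}\ge0$. All data are rational. Let OPT be the least cost of a feasible assignment, or $+\infty$ if there is none.

An *$(\alpha,\gamma)$-algorithm* is a deterministic polynomial-time algorithm that either correctly reports infeasibility or returns a global assignment with

$$\mathcal A(\mathcal S^k)\ge A^k\quad\forall k,\qquad \sum_k\ell_{vk}\le\alpha C_v\quad\forall v,\qquad \text{cost}\le\gamma\,\mathrm{OPT}.$$

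**Theorem 1.** *There is an $(18,9)$-algorithm for the instances in which $r_{ik}\le C_v$ for all $i,k,v$.*

**Theorem 2.** *There is a $(5000,3000)$-algorithm for the instances in which $a_v\ge1/2$ for all $v$, with arbitrary sizes and capacities.*

## 3 COMPUTATIONAL COMPLEXITY

We first show that no method enforcing the product formula can give these theorems.

**Proposition 3.1.** *There are feasible instances with $p$ sections per SFC on which meeting the requirements by the product formula needs capacity and cost factors of at least $\log_2p$.*

*Proof.* Take $n$ nodes with availability $1/2$, capacity $p$ and unit prices. Take $n$ SFCs with $p$ unit-size sections and requirement $1/2$. Giving each SFC its own node is feasible and costs $np$.

If the product in (1) is at least $1/2$, then $\sum_i2^{-|S_i|}\le\ln2<1$. By convexity, $\sum_i|S_i|\ge p\log_2p$. The total load is thus at least $np\log_2p$. □

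Next, some additional capacity is necessary, even under the hypotheses of both theorems.

**Proposition 3.2.** *Unless P = NP, there is no $(\alpha,\gamma)$-algorithm with $\alpha<2$, even for one SFC with two unit-size sections, unit capacities and $a_v\ge1/2$.*

*Proof.* Given integers $m_v\ge2$ with product $M^2$, it is NP-hard to decide whether they split into two sets of product $M$ [11]. Set $a_v=1-1/m_v$ and $A=(1-1/M)^2$. Loads below 2 force $S_1\cap S_2=\emptyset$, and then

$$\mathcal A(\mathcal S)=(1-q(S_1))(1-q(S_2))\le\Bigl(1-\sqrt{q(S_1)q(S_2)}\Bigr)^2\le A.$$

Equality holds throughout exactly when $q(S_1)=q(S_2)=1/M$. □

Finally, consider the objective of [5], which charges $c_v^f$ for installing VNF type $f$ on node $v$.

**Proposition 3.3.** *Under real availability, approximating this installation cost within any finite factor is #P-hard, even for one SFC, unlimited capacities and $a_v=1/2$.*

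*Proof.* Given a graph on $V$ with at least one edge, create a section of a distinct type $f$ for each edge. Let $c_v^f$ be 0 at the two ends of that edge and 1 elsewhere. For an integer $1\le t<2^n$, the requirement $t/2^n$ is met by installing everything everywhere. It can be met at cost zero exactly when the graph has at least $t$ vertex covers. Binary search on $t$ therefore counts vertex covers, which is #P-hard [12]. □

## 4 ILP FORMULATION

Let the binary variable $x_{vik}$ indicate that $v\in S_i^k$, so that $\ell_{vk}=\sum_ir_{ik}x_{vik}$. Since $\mathcal A$ is monotone, the linearization of [5] still applies. The problem is to minimize $\sum_{v,k}c_{vk}\ell_{vk}$ subject to

$$\sum_{k\in K}\ell_{vk}\le C_v\qquad\forall v\in V, \tag{2}$$

$$\sum_{i\in I^k}\ \sum_{v\notin S_i}x_{vik}\ge1\qquad\forall k\in K,\ \forall\mathcal S:\ \mathcal A(\mathcal S)<A^k. \tag{3}$$

The proof of Proposition 3.3 shows that checking (3) is now #P-hard even at integer points. We therefore replace (3) by other inequalities. An inequality is *valid* if every feasible assignment satisfies it.

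## 5 FORMULATION STRENGTHENING

Call $-\ln\Pr[E]$ the *loss* of an event $E$. Let

$$w_v=-\ln(1-a_v),\qquad h(t)=-\ln(1-e^{-t}).$$

The function $h$ is decreasing on $(0,\infty)$ and is its own inverse. The event that some node of $S$ is up has loss $h(\sum_{v\in S}w_v)$. This loss is at most $z$ exactly when $\sum_{v\in S}w_v\ge h(z)$. Accordingly, define the *share* of node $v$ at loss $z$ by

$$\phi_v(z)=\min\{1,\ w_v/h(z)\},\qquad\phi_v(0)=0.$$

It is continuous and nondecreasing in $z$.

**Claim 1.** *Let $c\ge1$. (a) The ratio $h(ct)/h(t)$ is nonincreasing in $t$. (b) If $a_v\ge1/2$, then $\phi_v(cz)\le c\,\phi_v(z)$.*

*Proof.* Let $\eta(t)=-th'(t)/h(t)$. Expanding the logarithm gives

$$\frac1{\eta(t)}=\frac{(e^t-1)h(t)}{t}=\sum_{m\ge1}\frac1{m(m+1)}\cdot\frac{1-e^{-mt}}t.$$

Every term decreases in $t$, so $\eta$ increases. The logarithmic derivative of $h(ct)/h(t)$ is $(\eta(t)-\eta(ct))/t\le0$, which proves (a).

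Since $\eta(\ln2)=1$, the function $zh(z)$ is nondecreasing on $(0,\ln2]$. If $a_v\ge1/2$, then $\phi_v(z)=1$ for $z\ge\ln2$. Thus $\phi_v(z)/z$ is nonincreasing on $(0,\infty)$, which proves (b). □

Valid inequalities require an upper bound on real availability that holds however the sets $S_i$ overlap. The next proposition provides it.

**Proposition 5.1.** *Let $\mathcal S=(S_i)_{i\in I}$ with $I\neq\emptyset$. Let $y_i>0$ and $D_v>0$ satisfy*

$$\sum_{i:\,v\in S_i}y_i\le D_v\quad\forall v,\qquad\sum_{v\in S_i}\phi_v(D_v)<1\quad\forall i.$$

*Then $\mathcal A(\mathcal S)<\exp(-\sum_iy_i)$.*

*Proof.* Number the nodes so that $D_1\le\dots\le D_n$, and let $\mathbb E_v$ denote expectation over the state of node $v$. Let $g_{i,0}$ be the indicator that some node of $S_i$ is up, and define

$$g_{i,v}=\bigl(\mathbb E_v\,g_{i,v-1}^{D_v}\bigr)^{1/D_v}.$$

If $v\notin S_i$, then $g_{i,v-1}$ does not depend on node $v$. For the other indices $i$, the exponents $y_i/D_v$ sum to at most 1. Hölder's inequality therefore gives

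$$\mathbb E_v\prod_ig_{i,v-1}^{y_i}\le\prod_ig_{i,v}^{y_i}.$$

Applying this for $v=1,\dots,n$ yields $\mathcal A(\mathcal S)\le\prod_ig_{i,n}^{y_i}$. It remains to show that each constant $g_{i,n}$ is below $1/e$.

If $S_i$ is empty, then $g_{i,n}=0$. Otherwise, relabel its nodes $1,\dots,m$, keeping their order. After the first $t$ of them have been processed, the function equals 1 if a later node of $S_i$ is up, and equals a constant $\kappa_t$ otherwise. Here

$$\kappa_0=0,\qquad1-\kappa_t^{D_t}=e^{-w_t}\bigl(1-\kappa_{t-1}^{D_t}\bigr).$$

Set $\Theta(\kappa,D)=-\ln(1-\kappa^D)/h(D)$. Every share in $S_i$ is below 1 and so equals $w_t/h(D_t)$. The recurrence thus reads

$$\Theta(\kappa_t,D_t)=\Theta(\kappa_{t-1},D_t)+\phi_t(D_t).$$

We have $\Theta(\kappa,D)<1$ exactly when $\kappa<1/e$. For such $\kappa$, Claim 1(a) shows that $\Theta(\kappa,D)$ is nonincreasing in $D$, the case $\kappa=0$ being trivial. By induction,

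$$\Theta(\kappa_t,D_t)\le\sum_{s\le t}\phi_s(D_s)<1.$$

Hence $g_{i,n}=\kappa_m<1/e$. □

**Remark 1.** *For any assignment, any $y_i\ge0$ and any $D_v\ge d_v:=\sum_{i:\,v\in S_i}y_i$,*

$$-\ln\mathcal A(\mathcal S)\ \ge\ \sum_iy_i-\sum_vd_v\,\phi_v(D_v). \tag{4}$$

Indeed, the sections whose shares sum to at least 1 have total weight at most $\sum_vd_v\phi_v(D_v)$. Proposition 5.1 applies to the remaining sections of positive weight and their hosts.

### 5.1 Valid inequalities

Fix a constant $\beta\ge8$. For $W,z>0$, define

$$\sigma_v(W)=\min\{W,\beta C_v\},\qquad D_v(W,z)=\begin{cases}z&\text{if }\beta C_v\ge W,\\ z\beta C_v/(2W)&\text{otherwise,}\end{cases}$$

and let $\pi_v(W,z)=\phi_v(D_v(W,z))$. We call $\sigma_v(W)$ the *slot* of node $v$.

Let $W_k=\sum_ir_{ik}$. For $T\subseteq V$ with $q(T)>1-A^k$, let

$$z_{kT}=-\ln\Bigl(1-\frac{1-A^k}{q(T)}\Bigr).$$

SFC $k$ can afford a loss of at most $z_{kT}$ given that all of $T$ is down. The *Load Cover* inequalities are

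$$\sum_{v\notin T}\pi_v(W_k,z_{kT})\,\ell_{vk}\ \ge\ \Bigl(1-\frac2\beta\Bigr)W_k\qquad\forall k,\ \forall T:\ q(T)>1-A^k. \tag{5}$$

**Proposition 5.2.** *Inequalities (5) hold for every feasible assignment.*

*Proof.* Write $W=W_k$, $z=z_{kT}$ and $\pi_v=\pi_v(W,z)$. Call section $i$ *weak* if $\sum_{v\in S_i\setminus T}\pi_v<1$. The left-hand side of (5) is at least the total size of the other sections. So if (5) fails, the weak sections have total size $W'>2W/\beta$.

Give each weak section the weight $y_i=zr_{ik}/W'$. These weights sum to $z$, and node $v$ carries weight at most $\min\{z,zC_v/W'\}\le D_v(W,z)$. Apply Proposition 5.1 to the sets $S_i\setminus T$ of the weak sections. Given that $T$ is down, the SFC works with probability less than $e^{-z}$. It therefore fails with probability greater than $q(T)(1-e^{-z})=1-A^k$, a contradiction. □

## 6 ROUND-OR-CUT FRAMEWORK

We turn fractional loads into assignments by means of *pieces*. A piece of SFC $k$ is a tuple $(Q,W,z,\lambda)$. Here $Q\subseteq I^k$ has total size at most $W$, the number $z>0$ is a target loss, and $\lambda\in\mathbb R_+^V$ is a vector of fractional loads. Writing $\sigma_v=\sigma_v(W)$ and $\pi_v=\pi_v(W,z)$, we require:

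1. $\beta\lambda_v\le\sigma_v$ for every $v$;
2. $r_{ik}\le\sigma_v$ whenever $i\in Q$ and $\lambda_v>0$;
3. $\sum_v\pi_v\lambda_v\ge5W/\beta$.

We first select nodes for all pieces simultaneously.

**Proposition 6.1.** *Given pieces indexed by $e$, belonging to SFCs $k(e)$, one can find in polynomial time sets $X_e\subseteq\{v:\lambda_v^e>0\}$ such that*

$$\sum_{v\in X_e}\sigma_v^e\pi_v^e\ge4W^e\quad\forall e,\qquad\sum_{e:\,v\in X_e}\sigma_v^e\le\beta\sum_e\lambda_v^e+\beta C_v\quad\forall v,$$

$$\sum_e\sum_{v\in X_e}c_{vk(e)}\,\sigma_v^e\le\beta\sum_{e,v}c_{vk(e)}\,\lambda_v^e.$$

*Proof.* Form the bipartite graph with an edge $ve$ whenever $\lambda_v^e>0$. Give that edge the value $\tau_{ve}=\beta\lambda_v^e/\sigma_v^e\in[0,1]$. Order the edges at each piece by nonincreasing $\sigma_v^e\pi_v^e$, and those at each node by nonincreasing $\sigma_v^e$.

Consider the vectors with entries in $[0,1]$ whose sum over every prefix of these orders lies between the floor and the ceiling of the corresponding sum of $\tau$. The prefixes form two laminar families, so the constraint matrix is totally unimodular [13]. Linear programming thus finds a binary vector of this kind whose cost, with coefficients $c_{vk(e)}\sigma_v^e$, is at most that of $\tau$. This vector defines the sets $X_e$.

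Each prefix sum changes by at most 1. By summation by parts, the weighted sum at a vertex changes by at most its largest coefficient. At a piece, the sum starts at $5W^e$ or more, and the coefficients are at most $W^e$. At a node, it starts at $\beta\sum_e\lambda_v^e$, and the coefficients are at most $\beta C_v$. □

We then place the sections of each piece on its nodes.

**Proposition 6.2.** *Consider a piece and a set $X$ with $\sum_{v\in X}\sigma_v\pi_v\ge4W$. The sections of $Q$ can be placed on $X$ in polynomial time so that they all work with probability at least $e^{-z}$. The load on node $v$ is at most $\min\{W,\ \sigma_v+\max_{i\in Q}r_{ik}\}$.*

*Proof.* Suppose first that the nodes of $X$ with $\sigma_v=W$ have $\sum\pi_v\ge1$. Then they have $\sum w_v\ge h(z)$, and we place all of $Q$ on each of them.

Otherwise, the other nodes of $X$ have $\sum\sigma_v\pi_v>3W$. Sort them by nonincreasing slot. Cut this list into consecutive groups $G_1,\dots,G_t$, closing each group as soon as its sum of $\pi_v$ reaches 1. A remainder with sum below 1 may be left.

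Let $m_g$ be the smallest slot in $G_g$, and let $m_0=W$. In $\sum\sigma_v\pi_v$, the last node of $G_g$ contributes at most $m_g$, and its other nodes together contribute at most $m_{g-1}$. The remainder contributes at most $m_t$. Hence $3W<W+2\sum_{g\ge1}m_g$, and there is a least $t'$ with $m_1+\dots+m_{t'}\ge W$.

For $g=1,\dots,t'$, give unplaced sections to $G_g$ until their total size reaches $m_g$ or none is left. Replicate them on every node of $G_g$. This places all of $Q$ within the stated loads.

Every $v\in G_g$ has $w_v\ge\pi_v\,h(zm_{g-1}/(2W))$. So the event that some node of $G_g$ is up has loss at most $zm_{g-1}/(2W)$. The groups are disjoint, and the total loss is at most

$$\frac z{2W}\,(m_0+\dots+m_{t'-1})\le z.\qquad\square$$

The framework uses a routine that receives a point $\bar x$ with entries in $[0,1]$ satisfying (2). The routine either *accepts* $\bar x$, which can then be rounded, or returns a violated valid inequality of polynomially bounded encoding length.

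For a cost bound $\Gamma$, run the ellipsoid method [7] with the variable bounds, constraints (2), the constraint cost $\le\Gamma$, and this routine. In polynomial time, it either reaches an accepted point or proves that $\mathrm{OPT}>\Gamma$. Binary search on $\Gamma$, over the multiples of a common denominator of the numbers $c_{vk}r_{ik}$, then proves infeasibility or gives an accepted point of cost at most OPT.

*Proof of Theorem 1.* Take $\beta=8$, and let $\bar\ell$ be the loads of $\bar x$. For each $k$, let

$$T^k=\{v:8\bar\ell_{vk}\ge W_k\}.$$

If $q(T^k)>1-A^k$, test inequality (5) for the single set $T^k$, and return it if it is violated. Accept if no test fails.

After acceptance, place all of SFC $k$ on every node of $T^k$. This suffices if $q(T^k)\le1-A^k$. Otherwise, let $\lambda_v$ equal $\bar\ell_{vk}$ outside $T^k$ and 0 on $T^k$. Then $(I^k,W_k,z_{kT^k},\lambda)$ is a piece, because (5) gives $\sum_v\pi_v\lambda_v\ge6W_k/8$.

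Apply Propositions 6.1 and 6.2. The piece avoids $T^k$, so SFC $k$ fails with probability at most $q(T^k)(1-e^{-z_{kT^k}})=1-A^k$.

A node of $T^k$ receives load $W_k\le8\bar\ell_{vk}$ from SFC $k$. Since $r_{ik}\le C_v$, a piece loads a node by at most $9/8$ of its slot. The total load on $v$ is thus at most

$$9\sum_k\bar\ell_{vk}+9C_v\le18C_v,$$

and the cost is at most $9\sum_{v,k}c_{vk}\bar\ell_{vk}\le9\,\mathrm{OPT}$.

To work with rational numbers, compute multiples $\pi_v^-,\pi_v^+$ of $1/(2n)$ with $0\le\pi_v^-\le\pi_v\le\pi_v^+\le\pi_v^-+1/n$. Use $\pi^+$ in (5), which stays valid. Use $\pi^-$ in Propositions 6.1 and 6.2, whose proofs hold for lower estimates. Since $\lambda_v\le W/\beta$, the two weighted sums differ by at most $W/\beta$. This is the margin between the $6W/\beta$ obtained and the $5W/\beta$ required. □

## 7 VNFS OF ARBITRARY SIZES

When large VNFs fit on only some nodes, an SFC must be split into several pieces, and its allowed failure probability must be divided among them. We give a routine that finds either such a division or a violated inequality.

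Assume that $a_v\ge1/2$ for all $v$, and set $\beta=1000$ and $\theta=12/\beta$. Fix a point $\bar x$ and one SFC, and drop the index $k$.

**Layers.** Sort the sections so that $r_1\ge r_2\ge\cdots$. Lay them out from 0 as consecutive intervals of these lengths. Let $R_j=2^jr_1$ for every $j\ge0$ with $2^jr_1\le\sum_ir_i$. *Layer* $j$ is the set $Q_j$ of sections whose right endpoint lies in $[R_j,2R_j)$.

The layers are nonempty and partition the sections. Layers $0,\dots,j$ have total size below $2R_j$. Let $s_j$ be the largest size in $Q_j$. Every section that starts before $R_j$ has size at least $s_j$.

**Nodes.** Call $v$ *large* if $\beta C_v\ge r_1$, and *small* otherwise. Let

$$N_j=\{v\text{ small}:C_v\ge s_j\},\qquad T_j=\{v:\beta\bar\ell_v\ge2R_j\}.$$

Then $N_0=\emptyset$ and $T_0\supseteq T_1\supseteq\cdots$, and all nodes of $T_0$ are large. The protection that small and large nodes offer to layer $j$ is measured by

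$$F_j(\rho)=\sum_{v\in N_j}\phi_v(\rho C_v)\,\bar\ell_v,\qquad H_j(\zeta)=\sum_{v\text{ large},\ v\notin T_j}\pi_v(2R_j,\zeta/2)\,\bar\ell_v.$$

**Blocks.** A *block* $b$ is a maximal run of layers with the same set $T_j$, denoted $T^b$. Blocks are scanned from the highest layers to the lowest, so the sets $T^b$ grow. If block $b$ has a successor $b'$ in this order, fix a node $o_b\in T^{b'}\setminus T^b$.

**Algorithm 1:** Division of the allowed failure probability

```
u ← 1 − A
for each block b, from the highest layers to the lowest:
    if q(T^b) ≤ u: accept                                  (a)
    ζ_b ← −ln(1 − u/q(T^b));  Z_b ← 0
    for each layer j of b, in decreasing order:
        if H_j(ζ_b) ≥ θ R_j: accept                        (b)
        ρ_j ← least ρ with F_j(ρ) ≥ 2θ R_j or Z_b + ρ R_j ≥ 4ζ_b
        Z_b ← Z_b + ρ_j R_j
        if Z_b = 4ζ_b: reject
    if ζ_b ≥ 1.4: accept                                   (c)
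    u ← u − 8 q(T^b) Z_b / β
```

The algorithm stops when it accepts or rejects. Since $F_0=0$, this happens at layer 0 at the latest. Let $b^*$ be the block in which it stops, and call the earlier blocks *closed*. Call layer $j$ *priced* if $\rho_j$ has been set. By continuity, a priced layer has $\rho_j>0$ and $F_j(\rho_j)\le2\theta R_j$.

Just before a block is closed, $u\ge q(T^b)\zeta_b/2$ and $Z_b<4\zeta_b$, so $u$ stays positive. Its final value satisfies

$$1-A=u+\frac{8M}\beta,\qquad\text{where }M=\sum_{b\text{ closed}}q(T^b)Z_b. \tag{6}$$

### 7.1 Acceptance

Place layer $j$ on every node of $T_j$, for each $j$. We call these the *base replicas*. They load node $v$ by at most $\beta\bar\ell_v$.

**Proposition 7.1.** *If Algorithm 1 accepts, one can construct pieces whose vectors $\lambda$ sum to at most $\bar\ell$, with the following property. If each piece is placed on the support of its vector with loss at most its target, then the pieces and the base replicas give real availability at least $A$.*

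*Proof.* Every priced layer has $F_j(\rho_j)\ge2\theta R_j$. For such a layer, let

$$\bar\rho_j=\max_{j'\ge j}\rho_{j'},\qquad z_j=4\bar\rho_jR_j/\beta.$$

For small nodes, $\pi_v(2R_j,z_j)=\phi_v(\bar\rho_jC_v)$.

Process the priced layers in increasing order. From the unused part of $\bar\ell$, give layer $j$ a vector $\lambda^j$ supported on $N_j$ with

$$\sum_v\phi_v(\bar\rho_jC_v)\,\lambda_v^j=\theta R_j.$$

To see that this is possible, note that all of $\bar\ell$ on $N_j$ would give at least $2\theta R_j$. An earlier layer $j'<j$ has $\bar\rho_{j'}\ge\bar\rho_j$, so it has removed at most $\theta R_{j'}$ from this sum. Finally, $\sum_{j'<j}R_{j'}<R_j$.

Since $\theta R_j=6(2R_j)/\beta$, the tuple $(Q_j,2R_j,z_j,\lambda^j)$ is a piece. If acceptance occurs in case (b) at layer $j$, add the piece $(Q_0\cup\dots\cup Q_j,\,2R_j,\,\zeta_{b^*}/2,\,\lambda)$, where $\lambda$ is the restriction of $\bar\ell$ to the large nodes outside $T_j$.

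We now bound the failure probability. A layer $j$ of a closed block fails only if $T_j$ is down and its piece fails. These events are independent, so this has probability at most $q(T_j)z_j$.

The other layers can fail only if $T^{b^*}$ is down. In case (a), this has probability at most $u$. In cases (b) and (c), the unpriced layers are protected outside $T^{b^*}$ with loss at most $\zeta_{b^*}/2$. In case (b), the added piece provides this protection. In case (c), the node $o_{b^*}$ provides it, since it hosts all these layers and has loss at most $\ln2<0.7$. By Harris's inequality, the probability that a layer outside the closed blocks fails is then at most

$$q(T^{b^*})\Bigl(1-\exp\Bigl(-\frac{\zeta_{b^*}}2-\sum_{j\in b^*\text{ priced}}z_j\Bigr)\Bigr). \tag{7}$$

To add up these bounds, use

$$z_j\le\frac4\beta\sum_{j'\ge j}2^{j-j'}\rho_{j'}R_{j'}.$$

For a fixed $j'$, these terms sum over $j$ to at most $8\rho_{j'}R_{j'}/\beta$. The terms with $j'\in b^*$ therefore total at most $8Z_{b^*}/\beta\le\zeta_{b^*}/2$. With these terms alone, (7) is at most $u$.

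A term with $j'$ in a closed block adds at most $q(T_j)\le q(T_{j'})$ times its value to the total bound. This also holds inside (7), since $1-e^{-t}$ has slope at most 1 for $t\ge0$. Such terms add at most $8M/\beta$ in all. By (6), the SFC fails with probability at most $1-A$. □

### 7.2 Rejection

Suppose that Algorithm 1 rejects. For each visited block $b$, let $j_b$ be its lowest priced layer, and let $\hat\rho_b=Z_b/R_{j_b}$. Every price in $b$ is at most $\hat\rho_b$. For a small node $v$, let $\rho_{bv}$ be the largest price of a layer $j\in b$ with $v\in N_j$, or 0 if there is none. Define the linear form

$$\xi_b(\ell)=\frac2{Z_b}\Bigl[\ \sum_{v\text{ small}}\rho_{bv}\,\phi_v(\rho_{bv}C_v)\,\ell_v\ +\ 4\hat\rho_b\!\!\sum_{v\text{ large},\ v\notin T^b}\!\!\pi_v(2R_{j_b},\zeta_b/2)\,\ell_v\ +\ \hat\rho_b\,\ell_{o_b}\Bigr],$$

where the last term is omitted for $b=b^*$. The *Layered Cover* inequality is

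$$\xi_{b^*}(\ell)+\sum_{b\text{ closed}}\frac{q(T^b)Z_b}M\,\xi_b(\ell)\ \ge\ \frac25. \tag{8}$$

**Proposition 7.2.** *Inequality (8) is violated by $\bar x$ and holds for every feasible assignment.*

*Proof.* Evaluate the three terms in the bracket at $\bar\ell$.

- The first is at most $\sum_j\rho_jF_j(\rho_j)\le2\theta Z_b$, where $j$ ranges over the priced layers of $b$.
- The second is at most $4\theta Z_b$, because test (b) failed at layer $j_b$.
- The third is at most $2Z_b/\beta$, because $o_b\notin T_{j_b}$.

Hence $\xi_b(\bar\ell)\le148/\beta$, and the left-hand side of (8) is at most $0.296$.

Now take a feasible assignment with loads $\ell$. For a closed block $b$, let $E_b$ be the event that $T^b$ is down and $o_b$ is up. Let $E_{b^*}$ be the event that $T^{b^*}$ is down. These events are disjoint, and $\Pr[E_b]\ge q(T^b)/2$. We claim that

$$\Pr[\text{the SFC works}\mid E_b]\le\exp\Bigl(-\frac{Z_b}2\bigl(1-\xi_b(\ell)\bigr)\Bigr). \tag{9}$$

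For each priced layer $j\in b$, put density $\rho_j$ on the interval $(R_j/2,R_j]$. These intervals are disjoint. Let $y_i$ be the mass lying in the interval of section $i$. Then $\sum_iy_i=Z_b/2$, and the weight $d_v$ carried by any node is at most $\hat\rho_b\ell_v$.

If a small node $v$ hosts a section that has mass in $(R_j/2,R_j]$, then $C_v\ge s_j$, so $v\in N_j$. Hence $d_v\le\rho_{bv}\ell_v\le\rho_{bv}C_v$.

For a large node, the bound $Z_b\le4\zeta_b$ gives

$$d_v\le\min\{2\zeta_b,\ 4\zeta_bC_v/R_{j_b}\}\le4D_v(2R_{j_b},\zeta_b/2).$$

By Claim 1(b), the share of $v$ at this last value is at most $4\pi_v(2R_{j_b},\zeta_b/2)$.

If $b$ is closed, discard the sections hosted by $o_b$. They have weight at most $\hat\rho_b\ell_{o_b}$. Applying (4) to the sets $S_i\setminus T^b$ of the remaining sections proves (9).

A closed block has $Z_b/2<2.8$, and $1-e^{-t}\ge t/3$ on $[0,2.8]$. So (9) gives

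$$\Pr[E_b\text{ holds and the SFC fails}]\ge\frac{q(T^b)Z_b}{12}\bigl(1-\xi_b(\ell)\bigr),$$

which is trivially true when $\xi_b(\ell)>1$. For the last block, $Z_{b^*}=4\zeta_{b^*}$.

If (8) failed, both of its nonnegative terms would be below $2/5$. The SFC would then fail with probability at least

$$\frac M{20}+q(T^{b^*})\bigl(1-e^{-1.2\,\zeta_{b^*}}\bigr)>\frac{8M}\beta+u=1-A.$$

This contradicts feasibility. □

*Proof of Theorem 2.* Use the framework of Section 6. Run Algorithm 1 for every SFC, and return (8) if some run rejects. Otherwise, apply Propositions 6.1 and 6.2 to all the pieces given by Proposition 7.1. Every availability requirement is then met.

By condition 2 in the definition of a piece, each piece loads a node by at most twice its slot. Including the base replicas, the load on $v$ is at most

$$\beta C_v+2(\beta C_v+\beta C_v)=5000\,C_v.$$

The cost is at most $(\beta+2\beta)\,\mathrm{OPT}=3000\,\mathrm{OPT}$.

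It remains to implement Algorithm 1 with rational numbers.

- Round $\zeta_b$ down by at most 1%. The proofs use only $q(T^b)(1-e^{-\zeta_b})\le u<q(T^b)(1-e^{-1.2\zeta_b})$.
- Evaluate test (b) so that passing certifies $H_j\ge\theta R_j$ and failing certifies $H_j\le1.01\,\theta R_j$.
- Take $\rho_j$ to be a power of $1.001$ or the cap $(4\zeta_b-Z_b)/R_j$. Choose it so that $F_j(\rho_j)\le2.02\,\theta R_j$ and, if it is below the cap, $F_j(\rho_j)\ge2\theta R_j$. Claim 1(b) makes this possible. Only polynomially many powers need testing, because $\phi_v(z)\le w_v/\ln(1/z)$ for $z<1$ and $\phi_v(z)=1$ for $z\ge\ln2$.

The left-hand side of (8) at $\bar\ell$ then stays below $0.3$. Its coefficients are at most $20/r_1$. Round them up to multiples of $\delta=1/(100n\sum_ir_i)$, with error at most $2\delta$. This gives a violated valid inequality of polynomial encoding length. All pieces satisfy condition 3 with 6 in place of 5, so they can be rounded as in Theorem 1. □

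## 8 FINAL REMARKS AND NEXT STEPS

Although real availability is #P-hard to evaluate, linear inequalities on the loads capture it up to constant factors in capacity and usage cost, under the hypothesis of either theorem. The resulting assignments are simple. In Theorem 1, each SFC has a set $T$ of nodes hosting the whole chain, possibly together with disjoint groups $G_g$ of mirrors. With such groups, its real availability is exactly

$$1-q(T)\Bigl(1-\prod_g\bigl(1-q(G_g)\bigr)\Bigr).$$

The constants have not been optimized, and we report no experiments. In the setting of Theorem 1, the best capacity factor lies between 2 and 18 unless P = NP. We do not know whether Theorem 2 holds without a lower bound on node availabilities. Natural next steps are to test inequalities (5) inside a branch-and-cut code, and to include routing and common failures of racks or sites.
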